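Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# A Short Proof of Křivan's Intersection Formula for Contingent Cones

**Abstract.** Křivan showed that $T_{L\cap A^{-1}(K)}(x)=T_L(x)\cap A^{-1}(T_K(Ax))$ for closed convex sets $L,K$ in Hilbert spaces and a continuous linear map $A$, provided that the support function of $L\cap A^{-1}(K)$ is given by a norm-constrained infimal convolution. We prove this theorem with one separation and one inequality. The proof needs no weak compactness, no decomposition of normal cones, and no error bound for the intersection.

**Key Words.** Contingent cone, support function, infimal convolution, separation of convex sets.

## 1. Introduction

A direction can be tangent to two convex sets without being tangent to their intersection, so the calculus of contingent cones requires qualification conditions. Let $X,Y$ be real Hilbert spaces, $L\subset X$ and $K\subset Y$ closed convex sets, and $A\in\mathscr L(X,Y)$. Put $M:=L\cap A^{-1}(K)$. The formula in question is

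$$T_M(x)=T_L(x)\cap A^{-1}(T_K(Ax)),\qquad x\in M. \tag{1}$$

It is classical under the condition $0\in\operatorname{int}(K-A(L))$ (see Ref. 1). Křivan (Ref. 2, Theorem 2.1) obtained it from a condition on support functions: for some $c>0$ and all $e\in X^*$,

$$\sigma_M(e)=\inf\{\sigma_L(e-A^*e')+\sigma_K(e')\mid e'\in Y^*,\ \|e'\|\le c\|e\|\}. \tag{2}$$

We know of two routes from (2) to (1). The first is that of Ref. 2. It applies (2) to every functional bounded above on $M$, converts the resulting inequalities into an estimate of the distance to $M$, and uses this estimate to correct the sequences that define the Clarke tangent cone. For the link between such error bounds and intersection formulas in Euclidean space, see Ref. 3.

The second route is the shortest that we can assemble from the literature. It has three steps:

(a) the infimum in (2) is attained, by weak compactness of balls and weak lower semicontinuity of support functions;

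(b) attainment gives the normal cone formula $N_M(x)=N_L(x)+A^*N_K(Ax)$, as in the proof of Theorem 3.7 of Ref. 4, where $A$ is the identity;

(c) the bipolar theorem, that is, a separation argument, turns this formula into (1).

In this note, we keep only the separation in (c), and perform it first. After a translation to $x=0$, it gives a single functional for which the infimum in (2) is zero. A zero infimum is unaffected by dilating $L$ and $K$, so the inequality that it yields passes directly to their contingent cones. Neither a minimizer in (2) nor a distance estimate is needed.

The ingredients are not new. The splitting in (4) below occurs in Křivan's proof, and a similar one occurs in Lemma 3.2 of Ref. 4, which follows Attouch and Brézis. Testing an intersection of cones one functional at a time is also the idea behind the weak normal property of Bakan, Deutsch, and Li (Ref. 5; see also Ref. 6, Proposition 3.1). Our contribution is the shorter argument obtained by combining them in this order.

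## 2. Main Result

The support function of a nonempty set $C\subset X$ and its contingent cone at $x\in C$ are

$$\sigma_C(e):=\sup_{z\in C}\langle e,z\rangle,\qquad T_C(x):=\Big\{v\in X\ \Big|\ \liminf_{h\downarrow0}\operatorname{dist}(C,x+hv)/h=0\Big\}.$$

We use two textbook facts. First, if $C$ is convex and $0\in C$, then the convex sets $tC$ increase with $t>0$. Since $\operatorname{dist}(C,hv)/h=\operatorname{dist}(h^{-1}C,v)$, this gives

$$T_C(0)=\operatorname{cl}\bigcup_{t>0}tC, \tag{3}$$

which is a closed convex cone containing $C$.

Second, if $T$ is a nonempty closed convex cone and $v\notin T$, then some $e\in X^*$ satisfies $\langle e,v\rangle>0$ and $e\le0$ on $T$. In a Hilbert space, take $e=v-p$, where $p$ is the point of $T$ nearest to $v$.

**Theorem 2.1** (Křivan). Consider closed convex subsets $L$ and $K$ of real Hilbert spaces $X$ and $Y$, respectively, and a map $A\in\mathscr L(X,Y)$ with transpose $A^*$. Suppose that $M:=L\cap A^{-1}(K)$ satisfies (2) for some $c>0$ and all $e\in X^*$. Then, at every $x\in M$,

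$$T_M(x)=T_L(x)\cap A^{-1}(T_K(Ax)).$$

**Proof.** Replacing $L,K$ by $L-x,\ K-Ax$ subtracts $\langle e,x\rangle$ from both sides of (2), so we may take $x=0$. The inclusion $\subset$ follows from (3), because $M\subset L$, $A(M)\subset K$, and $A$ is continuous.

Suppose that $v\in T_L(0)$ and $Av\in T_K(0)$, but $v\notin T_M(0)$. Separating $v$ from $T_M(0)$, we obtain $e\in X^*$ with

$$\langle e,v\rangle>0,\qquad \sigma_M(e)=0.$$

For $t>0$, $u\in tL$, $w\in tK$, and $\|e'\|\le c\|e\|$, we have

$$\begin{aligned}\langle e,u\rangle&=\langle e-A^*e',u\rangle+\langle e',w\rangle+\langle e',Au-w\rangle\\&\le t\,\big[\sigma_L(e-A^*e')+\sigma_K(e')\big]+c\|e\|\,\|Au-w\|.\end{aligned} \tag{4}$$

By (2), the infimum of the bracket over these $e'$ is $\sigma_M(e)=0$. Hence, whatever the value of $t$,

$$\langle e,u\rangle\le c\|e\|\,\|Au-w\|. \tag{5}$$

By (3), we can let $u\to v$ and $w\to Av$ in (5); a common $t$ is available because $tL$ and $tK$ both increase with $t$. This gives $\langle e,v\rangle\le0$, a contradiction. □

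Taking $Y=X$ and $A$ the identity gives the two-set form.

**Corollary 2.1.** Suppose that closed convex subsets $L,K$ of a real Hilbert space $X$ satisfy, for some $c>0$ and all $e\in X^*$,

$$\sigma_{L\cap K}(e)=\inf\{\sigma_L(e-e')+\sigma_K(e')\mid e'\in X^*,\ \|e'\|\le c\|e\|\}.$$

Then $T_{L\cap K}(x)=T_L(x)\cap T_K(x)$ at every $x\in L\cap K$.

**Remark 2.1.** The bound on $e'$ enters only through the last term of (4), and it cannot be omitted. The standard example of two tangent discs shows this. Let $L,K\subset\mathbf R^2$ be the closed unit discs centered at $(0,1)$ and $(0,-1)$. Then $L\cap K=\{0\}$, whereas $T_L(0)\cap T_K(0)$ is the horizontal axis. Yet $\sigma_L$ and $\sigma_K$ are nonnegative, and for $e=(e_1,e_2)$ and $e'=(0,s)$ with $s\to+\infty$,

$$\sigma_L(e-e')+\sigma_K(e')=e_2-s+\sqrt{e_1^2+(e_2-s)^2}\to0.$$

Thus the unconstrained infimum equals $\sigma_{L\cap K}(e)=0$ for every $e$.

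**Remark 2.2.** The proof does not use the closedness of $L$ or $K$, and the Hilbert structure serves only for the separation, which the Hahn–Banach theorem provides in any real normed space. Moreover, (2) is applied only to a functional normal to $M$ at $x$. The same proof therefore gives (1) at a given $x\in M$ for convex sets $L,K$ in real normed spaces and a continuous linear map $A$, under the following assumption: for each $e\in X^*$ with $\sigma_M(e)=\langle e,x\rangle$, equality (2) holds with some finite constant $c=c(e)$.
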